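# Making Transparency Reports Private Against Informed Adversaries at Constant-Factor Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithmic transparency report (ATR) publishes a decision rule. Anyone who sees a person's decision can then use the rule to infer that person's private attributes. Chen, Golubchik and Pal proposed announcing a nearby rule that would be private if it were true. We first show that an adversary who knows this scheme can undo it. We then prove that *protection from such an adversary costs only a constant factor*. For every convex privacy requirement, in every dimension, and for every well-conditioned prior on rules (including the uniform prior), a report that merely looks private can be replaced by one that is private against an exact Bayesian adversary. The requirement is dilated by $1+\varepsilon$, and the mean squared distortion grows by a factor $O(1+\varepsilon^{-2})$. The new report is distributed like the true rule, so it does not flatter any fairness measure. It can be generated to inverse-polynomial accuracy in polynomial time. For spherical Gaussian priors we determine the best factor exactly.

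## 1 Introduction

Regulators increasingly ask that automated decisions be explained. An ATR does so by publishing the decision rule, together with fairness measures computed from it. Many decisions are visible: a person holds the credit card, or attends the university. Once the rule is known, a visible decision becomes evidence about the private attributes that produced it.

Chen, Golubchik and Pal [1] formalized this hazard. They measure privacy by an adversary's largest confidence in a sensitive value, and they minimize it over rules near the true one. The minimizer is announced, while decisions are still made by the true rule. Their guarantee therefore describes a reader who believes the announcement. It does not describe an *informed* adversary, who knows how the announcement was produced and reasons backwards. In data publishing this gap is known as the minimality attack [2, 3].

Closing the gap appears to require a much harder optimization. A credulous reader can be handled one rule at a time, by projecting onto a convex set. The belief of an informed adversary depends on what the scheme would have done with every other rule.

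**Goal** - We ask how much fidelity a report must give up to *be* private, compared with what it gives up to *look* private.

**Research Contributions** -

- We show that the optimal perturbation of [1] can reveal the true rule exactly (Section 3).
- We prove that, up to a dilation by $1+\varepsilon$, the two costs differ by a factor of at most $8\chi(1+\varepsilon^{-2})$. Here $\chi$ is a condition number of the prior, at most $2\pi$ for the uniform prior. The factor depends neither on the number of decision regions nor on the privacy constraints (Theorem 1). Additive noise can lose a factor proportional to the dimension (Lemma 3).
- We give a polynomial-time scheme that accesses the requirement only through projections (Theorem 2).
- For spherical Gaussian priors we show that the best factor is $(1+\varepsilon)^2/(2\varepsilon+\varepsilon^2)$ (Theorem 3). We also show that the dilation, the dependence on $\chi$, and the use of an average fidelity measure cannot be dropped (Section 7.4).

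## 2 Applicability and Ethicality of the Scheme

### 2.1 Applicability

Our results hold for any closed convex requirement. Examples are the confidence bounds of [1], separate bounds for overlapping sensitive predicates, and bounds on the mutual information between a secret and the decision. The requirement need not decompose over groups, and decisions need not be binary.

The guarantee is Bayesian, so it refers to a prior on rules. Some such assumption is needed, since no report protects against an adversary who already knows the rule. As in the privacy measure of [1], the inference uses the target's own decision and no other labelled decisions.

### 2.2 Ethicality

The scheme and all its parameters may be published. Only its random coins must stay secret. The announced rule is not the true one, and the publisher should say so.

## 3 Demonstrating Privacy Leakage via a Perturbed ATR

Consider a group with two equally likely income levels, approved with probabilities $d_1$ and $d_2$. The program of [1] chooses $(y_1,y_2)\in[0,1]^2$ with $|y_i-d_i|\le t$, where $0<t<1/2$, to minimize
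$$\max\left\{\frac{\max(y_1,y_2)}{y_1+y_2},\ \frac{\max(1-y_1,1-y_2)}{2-y_1-y_2}\right\}.$$
If $|d_1-d_2|\le2t$, every minimizer has $y_1=y_2$. If $d_1-d_2>2t$, both ratios are uniquely minimized at $(d_1-t,d_2+t)$. The remaining case is symmetric.

The adversary of [1] knows the scheme's parameters. Whenever $y_1\ne y_2$, she can therefore recover the true rule. With $t=0.1$, the report $(0.9,0.1)$ is certified at confidence 90%. It can only come from the rule $(1,0)$, so her confidence is 100%. For a uniformly random rule, she recovers it exactly with probability $(1-2t)^2=0.64$.

## 4 Problem Setup

### 4.1 Decision Rules and Schemes

There are $n$ records $x=(x_{\mathcal U},x_{\mathcal S})$, each with a public and a sensitive part, and a known distribution $P$ on them. A binary decision rule is a vector $D\in[0,1]^n$ of approval probabilities. We write $D_1(x)=D(x)$ and $D_0(x)=1-D(x)$.

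The rule has prior $\mu$ and mean $\bar D$. A *scheme* is a randomized map from $D$ to a report $R\in\mathbb R^n$. In the general results, $D$ may be any square-integrable random vector.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm of a random vector. Matrices have operator norm $\|\cdot\|$ and Hilbert–Schmidt norm $\|\cdot\|_{HS}$. The nearest-point map onto $K$ is $\Pi_K$. The relation $U\le_{cx}U'$ means that $\mathbb Ef(U)\le\mathbb Ef(U')$ for all convex $f$.

### 4.2 Adversarial Settings

The target's record $X\sim P$ is independent of $(D,R)$. Given $(X,D,R)$, the decision $A$ equals $a$ with probability $D_a(X)$. The adversary knows $P$, $\mu$ and the scheme. She observes $R$, $X_{\mathcal U}$ and $A$, and has unlimited computing power.

## 5 Privacy, Fidelity, and Reported Fairness

### 5.1 Nominal and Sound Privacy

The rules allowed in [1] at confidence level $\beta$ form the polytope
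$$K_\beta=\Big\{d\in[0,1]^n:\ P(x)d_a(x)\le\beta\sum_{x':\,x'_{\mathcal U}=x_{\mathcal U}}P(x')d_a(x')\ \text{ for all }x,a\Big\}.$$

**Lemma 1.** *Let $\hat D=\mathbb E[D\mid R]$. The informed adversary's confidence is almost surely at most $\beta$ if and only if $\hat D\in K_\beta$ almost surely.*

*Proof.* We have $\Pr(X=x,A=a\mid R)=P(x)\hat D_a(x)$. Apply Bayes' rule. ∎

**Definition 1.** A *requirement* is a closed convex set $K$ containing $\bar D$. A report $R$ is *nominally private* if $R\in K$ almost surely. It is *sound* for $K$ if $\mathbb E[D\mid R]\in K$ almost surely. The dilation of $K$ is
$$K^\varepsilon=\bar D+(1+\varepsilon)(K-\bar D).$$

No sound report exists unless $\bar D\in K$, because $\mathbb E\hat D=\bar D$.

### 5.2 Fidelity

The *distortion* of a report is $\mathbb E|D-R|^2$. This differs from [1], which bounds the largest entrywise error. Lemma 7(c) shows that our main theorem is false for the largest error.

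### 5.3 Reported Fairness

**Definition 2.** A report is a *decoy* if its law is $\mu$.

Every fairness measure has the same distribution on a decoy as on the true rule. A decoy therefore does not systematically understate bias. In contrast, the perturbation of Section 3 always narrows a gap between the two approval rates. If a fairness measure is $\ell$-Lipschitz, its mean squared error is also at most $\ell^2$ times the distortion.

## 6 The Trade-off Against an Informed Adversary

### 6.1 Optimization Formulation

We compare two programs:
$$\mathrm{Snd}(K)=\inf\{\mathbb E|D-R|^2:\ \mathbb E[D\mid R]\in K\text{ a.s.}\},$$
$$\mathrm{Nom}(K)=\inf\{\mathbb E|D-Y|^2:\ Y\in K\text{ a.s.},\ \mathbb EY=\bar D\}.$$
The second is a mean-square form of the problem in [1], with the report required to be correct on average.

**Lemma 2.** *We have $\mathrm{Nom}(K)\le\mathrm{Snd}(K)$, and $\mathrm{Nom}(K)$ is attained by some $Y=\Psi(D)$. If $\mu$ and $K$ are symmetric about $\bar D$, one can take $\Psi=\Pi_K$.*

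*Proof.* If $R$ is sound, then $\hat D$ is feasible for Nom and has no larger distortion. Replacing $Y$ by $\mathbb E[Y\mid D]$ preserves feasibility and does not increase distortion. So Nom is a projection onto a nonempty closed convex subset of $L^2(\mu;\mathbb R^n)$. Under symmetry, the pointwise minimizer $\Pi_K(D)$ has mean $\bar D$. ∎

The polytope $K_\beta$ is invariant under $d\mapsto\mathbf 1-d$, so the symmetric case includes $K_\beta$ with the uniform prior.

### 6.2 Drawbacks of Existing Methods

Snd is an infinite-dimensional linear program. A grid on the rules has size exponential in $n$.

The usual alternative is to add noise, and this can be far from optimal for even one secret. Let $n$ be even. Let a secret bit split $n$ equally likely records of one group into halves, and let $u$ have entries $\pm n^{-1/2}$ according to the bit. Soundness for the hyperplane
$$H=\{d:\langle u,d-\bar D\rangle=0\},\qquad \bar D=\tfrac12\mathbf 1,$$
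says that the report and the decision together are independent of the bit. Under the uniform prior, $\mathrm{Nom}(H)=1/12$.

**Lemma 3.** *Let $D$ be uniform on $[0,1]^n$ and $R=D+G$, where $G$ is independent of $D$ and has any law. If $\operatorname{Var}\langle u,\hat D\rangle\le\frac14\operatorname{Var}\langle u,D\rangle$, then $\mathbb E|G|^2\ge n/256$.*

*Proof.* See Appendix A. Entries pushed outside $[0,1]$ reveal the noise. ∎

## 7 A Near-Optimal Sound Scheme

### 7.1 Well-Conditioned Priors

Let $U$ be square-integrable, with a density $p$ such that $\sqrt p\in H^1$. Its score is $S=-\nabla\log p(U)$, and its Fisher information matrix is $\mathbb ESS^{\mathsf T}$. We call $U$ *$\sigma$-smooth* if it is centered and $\mathbb ESS^{\mathsf T}\preceq\sigma^{-2}I$.

**Definition 3.** The prior has *condition number at most $\chi$* if the following hold for some $L,\sigma$ with $L^2/\sigma^2\le\chi$.

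- **(A1)** $\mu$ is the law of $T(W)$, where $W$ is standard Gaussian in some $\mathbb R^N$ and $T$ is $L$-Lipschitz.
- **(A2)** There is a $\sigma$-smooth $U$ with $U\le_{cx}D-\bar D$.

These conditions bound the adversary's uncertainty from above and from below.

**Lemma 4.** *The following bounds hold in every dimension.*

- *(a) If the entries are independent, and each has a law on $[0,1]$ that is at least $c$ times Lebesgue measure, then $\chi\le2\pi/c^4$. Atoms are allowed. For the uniform prior, $\chi\le2\pi$.*
- *(b) If there are $q$ outcomes and the rows of the rule are independent and uniform on the simplex, then $\chi$ is bounded in terms of $q$ alone.*
- *(c) A Gaussian prior with covariance $\Sigma$ has $\chi\le\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$.*
- *(d) An $\alpha$-strongly log-concave prior with covariance at least $bI$ has $\chi\le C/(\alpha b)$, with $C$ absolute.*

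*Proof.* See Appendix A. ∎

### 7.2 Solution Properties

In this subsection, $K\ni0$ is closed and convex and $U$ is $\sigma$-smooth. Put
$$\Delta=\inf\{\mathbb E|U-Y|^2:\ Y\in K,\ \mathbb EY=0\}.$$
For $0<\eta<1$ define the *barrier*
$$V(z)=\max_{\theta\in\mathbb R^n}\Big\{(1-\eta)\,\mathbb E\operatorname{dist}(U+\theta,K)^2-|\theta-z|^2\Big\},\qquad M(z)=\tfrac12\nabla^2V(z).$$

**Lemma 5.** *The barrier is $C^2$, with $0\preceq M\preceq\eta^{-1}I$. Moreover:*

- *(a) $V(0)\le\Delta$;*
- *(b) $V(z)\ge\frac{1-\eta}{\eta}\operatorname{dist}(z,K)^2$;*
- *(c) for $t>0$, at most $(1+1/t)^2V(z)/\sigma^2$ eigenvalues of $M(z)$ exceed $t$;*
- *(d) $\|M(z)-M(z')\|\le|z-z'|/(\sigma\eta^3)$.*

*Proof.* See Appendix B. Part (c) is a Cramér–Rao inequality. ∎

*Lemma Insight* - The value of the barrier bounds the number of directions in which it curves sharply. A martingale that avoids those directions raises the expected barrier by little more than its own variance. It therefore stays near $K$, and on average it has few directions to avoid.

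**Lemma 6 (Hiding).** *Let $F:\mathbb R^N\to\mathbb R^n$ be centered and square-integrable for the standard Gaussian measure. There is a coupling of standard Gaussian vectors $W,\tilde W$ such that*
$$\mathbb E[F(W)\mid\tilde W]\in K\ \text{ a.s.},\qquad\mathbb E|W-\tilde W|^2\le\frac8{\sigma^2}\big(\Delta+\|F\|_2^2\big).$$

*Proof.* See Appendix C. The coupling is a limit of those built in steps 2–3 of Algorithm 1. ∎

*Lemma Insight* - Any function with small variance can be hidden inside $K$ cheaply, however many coordinates it has.

### 7.3 Main Theorem and Scheme

**Theorem 1.** *Let the prior have condition number at most $\chi$. For every requirement $K$ and every $\varepsilon>0$, there is a decoy $R$ that is sound for $K^\varepsilon$ and satisfies*
$$\mathbb E|D-R|^2\le8\chi(1+\varepsilon^{-2})\,\mathrm{Nom}(K).$$
*In particular,*
$$\frac{\mathrm{Snd}(K^\varepsilon)}{8\chi(1+\varepsilon^{-2})}\ \le\ \mathrm{Nom}(K)\ \le\ \mathrm{Snd}(K).$$

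*Proof.* Translate so that $\bar D=0$, and let $\Psi$ attain $\mathrm{Nom}(K)$. By (A2) and Strassen's theorem [20], we can couple $U$ and $D$ so that $\mathbb E[D\mid U]=U$. Then $\mathbb E[\Psi(D)\mid U]$ is centered and lies in $K$. Jensen's inequality gives $\Delta\le\mathrm{Nom}(K)$.

Apply Lemma 6 to $F=(T-\Psi\circ T)/\varepsilon$, which is centered and has $\|F\|_2^2=\varepsilon^{-2}\mathrm{Nom}(K)$. Put $D=T(W)$ and $R=T(\tilde W)$. The scheme draws $R$ from its conditional law given $D$. By convexity,
$$\mathbb E[D\mid\tilde W]=\mathbb E[\Psi(D)\mid\tilde W]+\varepsilon\,\mathbb E[F(W)\mid\tilde W]\in K+\varepsilon K=K^\varepsilon .$$
Taking conditional expectations given $R$ preserves this inclusion. Finally, $\mathbb E|D-R|^2\le L^2\,\mathbb E|W-\tilde W|^2$. ∎

*Practical Implications of Theorem* - Up to the dilation, the cost of real privacy is determined within a constant factor by the cost of apparent privacy. In symmetric problems, the latter is $\mathbb E\operatorname{dist}(D,K)^2$, which can be estimated by sampling rules and projecting them. The following consequences are proved in Appendix D.

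**Corollary 1 (Maximum confidence).** *Take the uniform prior and $\beta\ge\max_xP(x\mid x_{\mathcal U})$. There is a decoy with distortion at most $16\pi(1+\varepsilon^{-2})\,\mathbb E\operatorname{dist}(D,K_\beta)^2$ under which the informed adversary's confidence is at most $\beta\,(1+\varepsilon/(2\rho))$. Here $\rho=\Pr(A=a\mid x_{\mathcal U},R)$ is the probability of the observed outcome.*

The dilation can be removed at the price of a weaker bound on distortion.

**Corollary 2 (No dilation).** *Let $v=\mathbb E|D-\bar D|^2$. Under the hypothesis of Theorem 1, some decoy is sound for $K$ itself and has distortion at most $8\,(\chi\,\mathrm{Nom}(K))^{1/3}v^{2/3}$.*

A qualitative version needs no regularity, and it covers deterministic rules.

**Corollary 3.** *Let the entries of $D$ be i.i.d. with any fixed law on $[0,1]$. For any requirements $K_n\subseteq\mathbb R^n$, we have $\mathrm{Snd}(K_n)=o(n)$ if and only if $\mathrm{Nom}(K_n)=o(n)$.*

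**Algorithm 1: Decoy Scheme** (in coordinates with $\bar D=0$)

*Input:* the rule $D$, a nominal scheme $\Psi$, and parameters $\varepsilon,\eta,s$.

1. Draw a standard Gaussian $W$ conditioned on $T(W)=D$. Put $F=(T-\Psi\circ T)/\varepsilon$.
2. Use a Brownian bridge to write $W=\xi_1+\dots+\xi_s$ with independent $N(0,I/s)$ summands. Set $z_0=0$.
3. For $k=1,\dots,s$:
   - Let $J_k=\mathbb E[\nabla F(W)\mid\xi_1,\dots,\xi_{k-1}]$.
   - Let $\mathcal E_k$ be the span of the eigenvectors of $M(z_{k-1})$ with eigenvalue above 1.
   - Let $P_k$ be the orthogonal projection onto $J_k^{\mathsf T}\mathcal E_k$.
   - Draw a fresh $\xi'_k\sim N(0,I/s)$ and set $\tilde\xi_k=(I-P_k)\xi_k+P_k\xi_k'$.
   - Set $z_k=z_{k-1}+J_k(I-P_k)\xi_k$.
4. Return $R=T(\tilde W)$, where $\tilde W=\sum_k\tilde\xi_k$.

**Theorem 2 (Polynomial time).** *Assume (A1) and (A2). Let $\Psi:\mathbb R^n\to K$ be 1-Lipschitz with $\mathbb E\Psi(D)=\bar D$. Suppose we can evaluate $T$, $\Psi$ and $\Pi_K$, sample $U$, and sample $W$ given $T(W)$. For $\varepsilon,\tau\in(0,1]$, a Monte Carlo version of Algorithm 1 returns a decoy with*
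$$\mathbb E\operatorname{dist}(\hat D,K^\varepsilon)^2\le\tau,\qquad\mathbb E|D-R|^2\le27\chi(1+\varepsilon^{-2})\,\mathbb E|D-\Psi(D)|^2+\tau .$$
*The number of arithmetic operations, random draws, matrix decompositions and oracle calls is polynomial in $n,N,L,1/\sigma,1/\varepsilon$ and $1/\tau$.*

*Proof.* See Appendix E. ∎

For the uniform prior and $K_\beta$, the map $T$ applies the normal distribution function to each coordinate, and $\Psi=\Pi_{K_\beta}$ is a convex quadratic program. The running time is a large polynomial, far from the linear time of [1]. Exact soundness is obtained only in the limit.

### 7.4 Theorem Insights on Optimality

The scheme does not publish the nominal rule $\Psi(D)$. It hides the *correction* $D-\Psi(D)$, by resampling a few directions of each increment. The resampled part of the correction averages to zero in the adversary's posterior. The rest accumulates in $z_k$, which the barrier keeps near $K$.

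For spherical Gaussian priors, natural for reported feature weights, the exact price can be found.

**Theorem 3.** *For a spherical Gaussian prior and every requirement $K$,*
$$\mathrm{Snd}(K^\varepsilon)\le\frac{(1+\varepsilon)^2}{2\varepsilon+\varepsilon^2}\,\mathrm{Nom}(K).$$
*No smaller factor holds in all dimensions, for either the Gaussian or the uniform prior.*

*Proof.* See Appendix F. ∎

Thus no constant factor is possible without dilation. The other restrictions in Theorem 1 are also needed. In the next lemma every requirement is a hyperplane through $\bar D$, so dilation has no effect.

**Lemma 7.**

- *(a) For each $\chi\ge1$, some prior with condition number at most $\chi$ and some $K$ have $\mathrm{Snd}(K)\ge\frac\chi4\mathrm{Nom}(K)>0$.*
- *(b) For the uniform prior on $\{0,1\}^n$, we have $\mathrm{Nom}(H)=1/4$ and $\mathrm{Snd}(H)\ge\sqrt n/7$.*
- *(c) For the uniform prior on $[0,1]^n$ with $n\ge2$, some $K$ admits a nominal report with $\mathbb EY=\bar D$ and $\mathbb E\|D-Y\|_\infty^2\le1/(6n)$, while every sound report has $\mathbb E\|D-R\|_\infty^2\ge1/24$.*

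*Proof.* See Appendix G. ∎

## 8 Numerical Examples

Take the hyperplane $H$ with $n=10^6$ and the uniform prior.

| Report | Total distortion | Sound? |
|---|---|---|
| Projection onto $H$ | $1/12$ | No |
| Prior mean | $n/12\approx83{,}333$ | Yes |
| Additive noise as in Lemma 3 | at least $3906$ | Not necessarily |
| Theorem 1 with $\varepsilon=100$ (here $H^\varepsilon=H$) | less than $4.2$ | Yes |

To see that the projection fails, let $t=\langle u,D-\bar D\rangle$, which has standard deviation about $0.29$. The projection subtracts $t/\sqrt n$ from every entry in one half. If $y$ is the largest announced entry in that half, then $\sqrt n(1-y)$ estimates $t$ with mean absolute error $\sqrt n/(n/2+1)<0.002$.

For a spherical Gaussian prior and any requirement, Theorem 3 gives a factor of $4/3$ at $\varepsilon=1$ and less than $5.8$ at $\varepsilon=0.1$.

## 9 Related Work

The ATR model and the polytope $K_\beta$ are from [1]. Attacks that use the publisher's algorithm were identified in [2, 3], and Section 3 is an instance of their idea. Xiao, Tao and Koudas [4] design algorithms that resist such attacks for $\ell$-diversity. Cormode et al. [5] bound the attacker's gain for certain classes of anonymization algorithms. These results concern particular criteria or algorithms, whereas Theorem 1 covers all convex requirements.

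Informed Bayesian adversaries are standard in inferential privacy [6, 7, 8]. Strack and Yang [9] characterize signals that are independent of a secret. Xu and Zhao [10] characterize the Blackwell frontier under broader constraints, including constraints on a one-dimensional posterior mean. The program Snd is a moment persuasion problem [11] with an ex post constraint. Babichenko, Talgam-Cohen and Zabarnyi [12] approximate constrained persuasion for a constant number of states. We know of no earlier dimension-free comparison between sound and nominal distortion.

Several ingredients of the proof have earlier sources.

- Gaussian walks that avoid an adaptively chosen subspace come from discrepancy theory [13], where they have been combined with barriers [14]. Revealing a random vector gradually is the idea of stochastic localization [15].
- Smirnov and Vershynin [16] keep a walk inside a convex body by discarding steps, at a rate controlled by Fisher information. We use Fisher information to count blocked directions, for a reference law that need only be close to the body.
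- The convex-order comparison behind Theorem 3 is known; see Hargé [17] and Gozlan and Juillet [18]. Our addition there is the sharp comparison with Nom.
- Requiring the output to have the law of the input is familiar from the perception–distortion trade-off [19].

## 10 Summary

A report that looks private may give no protection from an adversary who knows the scheme. We proved that, for well-conditioned priors and all convex requirements, real protection costs only a small dilation and a constant factor in distortion. We gave a polynomial-time scheme and the exact Gaussian constant. For the uniform prior, the best factor as $\varepsilon\to0$ lies between orders $\varepsilon^{-1}$ and $\varepsilon^{-2}$, and we leave this gap open. Adversaries who also observe many other decisions remain to be treated.

# APPENDIX

## A Proofs of Lemmas 3 and 4

**Lemma 3.** Write $\{\cdot\}$ for the entrywise fractional part. For fixed $g$, the variable
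$$\{D(x)+g\}-D(x)=g-\lfloor D(x)+g\rfloor$$
has mean zero and variance $\{g\}(1-\{g\})\le|g|$. Given $G$, these variables are independent across $x$. Hence
$$\mathbb E\langle u,\{R\}-D\rangle^2\le\frac1n\sum_x\mathbb E|G(x)|\le\big(\mathbb E|G|^2/n\big)^{1/2}.$$
By hypothesis, every estimator of $\langle u,D\rangle$ from $R$ has mean squared error at least $\frac34\cdot\frac1{12}=\frac1{16}$. ∎

**Lemma 4.** Let $\Phi$ be the standard normal distribution function.

(a) Each quantile function is $1/c$-Lipschitz. Composing with $\Phi$ gives (A1) with $L=1/(c\sqrt{2\pi})$.

Each entry can be generated as a uniform variable $Z$ on $[0,1]$ with probability $c$, and as an independent variable otherwise. Conditioning on $Z$ shows that the centered entry dominates $c(Z-\frac12)$ in convex order.

Let $U_0$ have density $2\cos^2(\pi t)$ on $[-\frac12,\frac12]$. Its Fisher information is $4\pi^2$. Both $U_0$ and $Z-\frac12$ are symmetric, and $|U_0|$ is stochastically smaller than $|Z-\frac12|$. Hence $U_0\le_{cx}Z-\frac12$. Convex order is preserved by independent products, so independent copies of $cU_0$ give (A2) with $\sigma=c/(2\pi)$.

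(b) Represent each row by $q-1$ of its entries. Stick-breaking writes it as a polynomial in the variables $1-(1-\Phi(W_j))^{1/j}$ for $1\le j<q$. These are bounded Lipschitz functions of Gaussians, which gives (A1). The row's law is a mixture with one component uniform on a small cube, so the argument of (a) gives (A2). Both constants are preserved under products of rows.

(c) Take $T$ affine and $U=D-\bar D$.

(d) Caffarelli's theorem [21] gives (A1) with $L=\alpha^{-1/2}$. Theorem 5.1 of [22] states that every isotropic log-concave vector dominates, in convex order, a centered vector with Fisher information matrix at most $CI$. A linear change of variables gives (A2) with $\sigma^2=b/C$. No other result here uses [22]. ∎

## B Proof of Lemma 5

Put $r(y)=y-\Pi_K(y)$. This map is 1-Lipschitz and is the gradient of the convex function $\frac12\operatorname{dist}(\cdot,K)^2$. Hence $\nabla r$ is symmetric with $0\preceq\nabla r\preceq I$ almost everywhere. Integration by parts gives $\mathbb ES=0$ and
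$$Q(\theta):=(1-\eta)\,\mathbb E\nabla r(U+\theta)=(1-\eta)\,\mathbb E\big[r(U+\theta)S^{\mathsf T}\big].\tag{1}$$
Thus $0\preceq Q\preceq(1-\eta)I$ and $\|Q(\theta)-Q(\theta')\|\le|\theta-\theta'|/\sigma$.

Let $\psi(\theta)=\frac12|\theta|^2-\frac{1-\eta}2\mathbb E|r(U+\theta)|^2$. Then $\nabla^2\psi=I-Q\succeq\eta I$, and $V(z)=2\psi^*(z)-|z|^2$, where $\psi^*$ is the Legendre transform. The maximizer $\theta(z)=(\nabla\psi)^{-1}(z)$ is unique and $1/\eta$-Lipschitz. It satisfies
$$\theta-z=(1-\eta)\,\mathbb Er(U+\theta),\qquad M(z)=(I-Q(\theta))^{-1}-I.\tag{2}$$
This proves the regularity and the bounds on $M$.

(a) If $Y\in K$ is centered, then for every $\theta$,
$$\mathbb E\operatorname{dist}(U+\theta,K)^2\le\mathbb E|U+\theta-Y|^2=\mathbb E|U-Y|^2+|\theta|^2.$$

(b) Jensen's inequality gives $\mathbb E\operatorname{dist}(U+\theta,K)^2\ge\operatorname{dist}(\theta,K)^2$. Choose $\theta=\Pi_K(z)+r(z)/\eta$, which is at distance $|r(z)|/\eta$ from $K$. Then
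$$V(z)\ge\frac{(1-\eta)-(1-\eta)^2}{\eta^2}|r(z)|^2=\frac{1-\eta}{\eta}|r(z)|^2.$$

(c) Write $r=r(U+\theta(z))$. By (2),
$$V(z)=(1-\eta)\mathbb E|r|^2-(1-\eta)^2|\mathbb Er|^2\ge(1-\eta)^2\,\mathbb E|r-\mathbb Er|^2.$$
For a scalar random variable $f$, Cauchy–Schwarz gives $|\mathbb EfS|^2\le\operatorname{Var}(f)/\sigma^2$. Applying this to each row of (1) yields
$$\|Q(\theta(z))\|_{HS}^2\le V(z)/\sigma^2.$$
An eigenvalue of $M$ exceeds $t$ exactly when the corresponding eigenvalue of $Q$ exceeds $t/(1+t)$. The count follows.

(d) By (2) and the resolvent identity,
$$\|M(z)-M(z')\|\le\eta^{-2}\|Q(\theta(z))-Q(\theta(z'))\|\le|z-z'|/(\sigma\eta^3).\qquad∎$$

## C Proof of Lemma 6

First suppose that $F$ is $\ell$-Lipschitz, and run steps 2–3 of Algorithm 1. Let $\mathcal F_k$ be generated by $\xi_j,\xi_j'$ for $j\le k$. The matrices $J_k$ and $P_k$ are $\mathcal F_{k-1}$-measurable.

**Step 1: linearization.** View the $\xi_k$ as increments of a Brownian motion $B$. The Clark–Ocone formula [23] states that
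$$F(B_1)=\int_0^1J(t)\,dB_t,\qquad J(t)=\mathbb E[\nabla F(B_1)\mid B_t].$$
Here $J$ is a martingale and $J_k=J((k-1)/s)$. The function $m(t)=\mathbb E\|J(t)\|_{HS}^2$ is nondecreasing and at most $N\ell^2$. By the Itô isometry,
$$\frac1s\sum_k\mathbb E\|J_k\|_{HS}^2\le\int_0^1m(t)\,dt=\|F\|_2^2,\tag{3}$$
$$\Big\|F(W)-\sum_kJ_k\xi_k\Big\|_2^2=\int_0^1m(t)\,dt-\frac1s\sum_km\Big(\frac{k-1}s\Big)\le\frac{N\ell^2}s.\tag{4}$$

**Step 2: the resampled part averages to zero.** Put $\xi^*_k=P_k\xi_k+(I-P_k)\xi_k'$. Given $\mathcal F_{k-1}$, the pair $(\tilde\xi_k,\xi_k^*)$ is an orthogonal image of $(\xi_k,\xi_k')$. It is therefore a pair of independent $N(0,I/s)$ vectors, independent of $\mathcal F_{k-1}$.

It follows that $\tilde W$ is standard Gaussian. It also follows that $\xi_k^*$ is independent of the $\sigma$-field generated by $\mathcal F_{k-1}$ and $\tilde\xi_k,\dots,\tilde\xi_s$. Both $\tilde W$ and $J_kP_k$ are measurable for that $\sigma$-field. Since $P_k\xi_k=P_k\xi_k^*$, we obtain $\mathbb E[J_kP_k\xi_k\mid\tilde W]=0$.

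Now $\sum_kJ_k\xi_k=z_s+\sum_kJ_kP_k\xi_k$. Hence (4) gives
$$\big\|\mathbb E[F(W)\mid\tilde W]-\mathbb E[z_s\mid\tilde W]\big\|_2\le\ell\sqrt{N/s}.\tag{5}$$

**Step 3: the barrier grows slowly.** Let $h_k=z_k-z_{k-1}$. For $e\in\mathcal E_k$,
$$\langle e,h_k\rangle=\langle J_k^{\mathsf T}e,(I-P_k)\xi_k\rangle=0.$$
Therefore $h_k^{\mathsf T}M(z_{k-1})h_k\le|h_k|^2$. Taylor's theorem and Lemma 5(d) give
$$V(z_k)\le V(z_{k-1})+\langle\nabla V(z_{k-1}),h_k\rangle+|h_k|^2+\frac{|h_k|^3}{3\sigma\eta^3}.$$
The linear term has mean zero. Also $\mathbb E|h_k|^2\le\mathbb E\|J_k\|_{HS}^2/s$ and $\mathbb E|h_k|^3\le3\ell^3(N/s)^{3/2}$. By (3) and Lemma 5(a), for every $k$,
$$\mathbb EV(z_k)\le\Gamma:=\Delta+\|F\|_2^2+\frac{\ell^3N^{3/2}}{\sigma\eta^3\sqrt s}.\tag{6}$$

**Step 4: cost and accuracy.** The summands of $W-\tilde W=\sum_kP_k(\xi_k-\xi'_k)$ are martingale differences, and $\operatorname{rank}P_k\le\dim\mathcal E_k$. Lemma 5(c) with $t=1$ yields
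$$\mathbb E|W-\tilde W|^2=\frac2s\sum_k\mathbb E\operatorname{rank}P_k\le\frac{8\Gamma}{\sigma^2}.\tag{7}$$
Lemma 5(b), Jensen's inequality, (5) and (6) yield
$$\big\|\operatorname{dist}(\mathbb E[F(W)\mid\tilde W],K)\big\|_2\le\sqrt{\frac{\eta\Gamma}{1-\eta}}+\ell\sqrt{N/s}.\tag{8}$$

**Step 5: passing to the limit.** Now let $F$ be as in the lemma. Choose centered Lipschitz maps $F_j\to F$ in $L^2$. Let $\eta_j\to0$, and choose $s_j$ so large that the last terms of (6) and (8) tend to zero. This gives couplings $\omega_j$ whose costs have upper limit at most $8\sigma^{-2}(\Delta+\|F\|_2^2)$. The functions
$$G_j(\tilde w)=\mathbb E_{\omega_j}[F(W)\mid\tilde W=\tilde w]$$
satisfy $\|G_j-\Pi_KG_j\|_2\to0$.

The marginals are fixed, so a subsequence of $\omega_j$ converges weakly to a coupling $\omega$. Lower semicontinuity gives the cost bound for $\omega$. For every square-integrable $g$,
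$$\int\langle F(w),g(\tilde w)\rangle\,d\omega_j\longrightarrow\int\langle F(w),g(\tilde w)\rangle\,d\omega.$$
Indeed, this holds for bounded continuous $F$ and $g$. It extends by Cauchy–Schwarz, uniformly in $j$, because the marginals are fixed.

Thus $G_j$, and hence $\Pi_KG_j$, converges weakly in $L^2$ to $\mathbb E_\omega[F(W)\mid\tilde W=\cdot\,]$. The set of $K$-valued functions is closed and convex, hence weakly closed. So the limit is $K$-valued. ∎

## D Proofs of Corollaries 1–3

**Corollary 1.** The distortion bound follows from Theorem 1 and Lemmas 2 and 4(a). Soundness gives $\hat D_a=(1+\varepsilon)d_a-\varepsilon/2$ for both outcomes, for some $d\in K_\beta$ depending on $R$. With $p(x)=P(x\mid x_{\mathcal U})$, the constraints on $d$ imply
$$p(x)\hat D_a(x)-\beta\rho\le\tfrac\varepsilon2(\beta-p(x))\le\varepsilon\beta/2.$$
Divide by $\rho$. ∎

**Corollary 2.** With probability $1/(1+\varepsilon)$, release the decoy of Theorem 1. Otherwise release an independent draw from $\mu$. Both have law $\mu$, so the coin is independent of the report. The centered posterior mean is therefore divided by $1+\varepsilon$, and the mixture is sound for $K$.

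For $\varepsilon\le1$, the distortion is at most $16\chi\varepsilon^{-2}\mathrm{Nom}(K)+2\varepsilon v$. Taking $\varepsilon=(16\chi\,\mathrm{Nom}(K)/v)^{1/3}$ gives $3\varepsilon v$, and $3\cdot16^{1/3}<8$. If this $\varepsilon$ exceeds 1, the independent draw alone suffices. If $\mathrm{Nom}(K)=0$, release $D$. ∎

**Corollary 3.** One direction is Lemma 2. For the other, assume that the centered entry $Z$ is not constant, and put $b=\mathbb E\max(Z,0)>0$. The variable $\mathbb E[Z\mid\mathbf 1_{Z>0}]$ takes two values of modulus at least $b$. It therefore dominates every centered law on $[-b,b]$ in convex order. Independent copies of $2bU_0$, with $U_0$ from Appendix A, give (A2) with $\sigma$ independent of $n$.

Write $D=T(W)$, where $T$ applies one bounded measurable function $f$ to each coordinate. Fix $\varepsilon$. The proof of Theorem 1, without its last sentence, gives a decoy sound for $K_n^\varepsilon$ with $\mathbb E|W-\tilde W|^2=o(n)$. If $g$ is Lipschitz and within $\kappa$ of $f$ in Gaussian $L^2$, then
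$$\|T(W)-T(\tilde W)\|_2\le2\kappa\sqrt n+\operatorname{Lip}(g)\,\|W-\tilde W\|_2.$$
Since $\kappa$ is arbitrary, the distortion is $o(n)$. Mixing as above gives $\limsup\mathrm{Snd}(K_n)/n\le2\varepsilon\operatorname{Var}Z$. Let $\varepsilon\to0$. ∎

## E Proof of Theorem 2

Take $\bar D=0$. The map $F$ is $\ell$-Lipschitz with $\ell=2L/\varepsilon$. We have $\|F\|_2^2\le N\ell^2$ and $\Delta\le\mathbb E|U|^2\le NL^2$. As in Theorem 1, $\Delta\le\mathbb E|D-\Psi(D)|^2$. Fix an accuracy $\kappa$. Below, "polynomial" allows dependence on $s$, $1/\eta$ and $1/\kappa$.

**Estimating $J_k$.** Let $w=\sum_{j<k}\xi_j$, $t=(s-k+1)/s$ and $G\sim N(0,tI)$. Gaussian integration by parts gives
$$J_k=t^{-1}\,\mathbb E_G\big[(F(w+G)-F(w))G^{\mathsf T}\big].$$
One sample has mean squared Hilbert–Schmidt norm at most $3N^2\ell^2$. Average polynomially many samples and clip the singular values at $\ell$. Clipping is a projection onto a convex set containing $J_k$. We obtain $\|\hat J_k\|\le\ell$ and $\mathbb E\|\hat J_k-J_k\|_{HS}^2\le\kappa^2$.

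**Estimating $M(z)$.** By (2), $\theta(z)$ is the fixed point of the $(1-\eta)$-contraction
$$\theta\mapsto z+(1-\eta)\mathbb Er(U+\theta),$$
and $|\theta(z)|\le(|z|+\mathbb E|U|)/\eta$. The total variance of $r(U+\theta)$ is at most $NL^2$ for every $\theta$. Iterating with sample means therefore finds $\theta(z)$, with any inverse-polynomial error and failure probability, in time that is also polynomial in $|z|$. Since $\mathbb E|z_k|^2\le N\ell^2$, we may declare failure when $|z_k|^2>2N\ell^2/\kappa$ and then use an arbitrary estimate.

Estimate column $i$ of $Q(\theta)$ by averaging
$$(1-\eta)\big(r(U+\theta+he_i)-r(U+\theta)\big)/h.$$
Each sample has norm at most 1, and the bias is at most $h/\sigma$. Symmetrize, clip the eigenvalues to $[0,1-\eta]$, and substitute into (2). In polynomial time this gives $\hat M_k$ with $\|\hat M_k-M(z_{k-1})\|\le\frac12$, except with probability $\kappa$.

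**Analysis.** Run Algorithm 1 with $\hat J_k$ and $\hat M_k$, and include the Monte Carlo randomness in $\mathcal F_0$. The independence argument of Step 2 in Appendix C is unchanged, so the output is exactly a decoy. The right side of (5) grows by at most $\kappa$. The bound in (3) becomes $(\|F\|_2+\kappa)^2$.

On a successful step, $h_k^{\mathsf T}Mh_k\le\frac32|h_k|^2$. Weyl's inequality and Lemma 5(c) with $t=\frac12$ give $\operatorname{rank}P_k\le9V(z_{k-1})/\sigma^2$. On a failed step, use $M\preceq\eta^{-1}I$ and $\operatorname{rank}P_k\le n$. Failure at step $k$ is independent of $\xi_k$. Thus (6) holds with
$$\Gamma'=\Delta+\tfrac32(\|F\|_2+\kappa)^2+\frac{\kappa N\ell^2}\eta+\frac{\ell^3N^{3/2}}{\sigma\eta^3\sqrt s}.$$
As in Step 4 and Theorem 1, we conclude that
$$\mathbb E|D-R|^2\le L^2\Big(\frac{18\Gamma'}{\sigma^2}+2\kappa n\Big),\qquad\|\operatorname{dist}(\hat D,K^\varepsilon)\|_2\le\varepsilon\Big(\sqrt{\frac{\eta\Gamma'}{1-\eta}}+\ell\sqrt{\frac Ns}+\kappa\Big).$$
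Choose first $\eta$, and then $\kappa$ and $1/s$, to be sufficiently small inverse polynomials. ∎

## F Proof of Theorem 3

Let $D$ be standard Gaussian and $\lambda=1+\varepsilon$. Let $Y=\Psi(D)$ attain $\mathrm{Nom}(\lambda K)$.

**The map $\Psi$ is 1-Lipschitz.** Let $Y_j$ minimize $\mathbb E|D-Y'|^2+j|\mathbb EY'|^2$ over $\lambda K$-valued functions $Y'$ of $D$. The first-order condition gives $Y_j=\Pi_{\lambda K}(D-j\,\mathbb EY_j)$, which is 1-Lipschitz in $D$.

Comparison with $Y$ shows that $\|D-Y_j\|_2\le\|D-Y\|_2$ and $\mathbb EY_j\to0$. Every weak limit point is therefore a minimizer of $\mathrm{Nom}(\lambda K)$, so it equals $Y$ by uniqueness. The norms $\|D-Y_j\|_2$ converge to $\|D-Y\|_2$, so the convergence is strong. Hence $\Psi$ has a 1-Lipschitz version.

**A sound report with the law of $Y$.** By Clark–Ocone, $R:=\Psi(B_1)=\int_0^1J\,dB$ with $\|J\|\le1$. For an independent Brownian motion $B'$, put
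$$D'=R+\int_0^1(I-JJ^{\mathsf T})^{1/2}\,dB'.$$
By Lévy's characterization, $D'$ is standard Gaussian. Also $\mathbb E[D'\mid B]=R$. The conditional law of $R$ given $D'$ is thus a scheme that is sound for $\lambda K$. Its distortion is
$$n-\mathbb E|Y|^2=d^2+2b,\qquad\text{where } d=\|D-Y\|_2,\quad b=\mathbb E\langle Y,D-Y\rangle.$$

**Comparison.** Let $Y_0$ attain $\mathrm{Nom}(K)=m^2$. Optimality of $Y$ gives $\mathbb E\langle D-Y,\lambda Y_0-Y\rangle\le0$. By Cauchy–Schwarz,
$$b\ge\lambda\,\mathbb E\langle D-Y,Y_0\rangle\ge\lambda(d^2+b-dm).$$
So $(\lambda-1)b\le\lambda d(m-d)$, and
$$d^2+2b\le\frac{2\lambda md-(\lambda+1)d^2}{\lambda-1}\le\frac{\lambda^2}{\lambda^2-1}m^2.$$

**Sharpness.** Take either prior, centered, with $v=\mathbb E|D|^2$. Let $K$ be the ball of radius $\lambda^{-2}\sqrt v$. As $n\to\infty$, we have $|D|/\sqrt v\to1$ in $L^2$, so $\mathrm{Nom}(K)/v\to(1-\lambda^{-2})^2$. Every report sound for $\lambda K$ has distortion at least $v-\mathbb E|\hat D|^2\ge(1-\lambda^{-2})v$. The ratio of these two quantities tends to $\lambda^2/(\lambda^2-1)$. ∎

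## G Proof of Lemma 7

For (a) and (c), center $D$, let $\Sigma$ be its covariance, and let $K=c^\perp$. If $R$ is sound and $R(x)$ is square-integrable, then $\mathbb E[R(x)\langle c,D\rangle]=0$. Hence $\mathbb E[(D(x)-R(x))\langle c,D\rangle]=(\Sigma c)_x$, and Cauchy–Schwarz gives
$$\mathbb E(D(x)-R(x))^2\ge\frac{(\Sigma c)_x^2}{c^{\mathsf T}\Sigma c}.\tag{9}$$

(a) Take a Gaussian prior with $\Sigma=\operatorname{diag}(\chi,1)$, and $c=(1,\sqrt\chi)$. Then $\mathrm{Nom}(K)=2\chi/(1+\chi)\le2$. Summing (9) gives $\mathrm{Snd}(K)\ge(1+\chi)/2$.

(b) Lemma 2 gives $\mathrm{Nom}(H)=1/4$. For a $\{0,1\}$-valued entry, $\mathbb E(D(x)-\hat D(x))^2=\frac12\mathbb E|D(x)-\hat D(x)|$. If $\hat D\in H$, it follows that
$$\mathbb E|D-\hat D|^2\ge\tfrac12\sqrt n\,\mathbb E|\langle u,D-\bar D\rangle|\ge\frac{\sqrt n}{4\sqrt3}\ge\frac{\sqrt n}7.$$
The middle step uses $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$.

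(c) Let $c$ have first entry 1 and all other entries $(n-1)^{-1/2}$, so that $c^{\mathsf T}\Sigma c=1/6$. The report
$$Y=D-\frac{\langle c,D\rangle}{1+\sqrt{n-1}}\,\mathbf 1$$
is centered, lies in $K$, and has $\mathbb E\|D-Y\|_\infty^2\le1/(6n)$. For a sound report, (9) in the first coordinate gives $(1/12)^2/(1/6)=1/24$. ∎
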